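# The Number of Local Optimal Solutions in Generalized Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many local optimal solutions a generalized linear fractional program can have. Suppose that the program has $N$ variables, at most $M$ linear constraints and $p$ products containing $T$ linear ratios in total, where $T\ge N$ and $M\ge 2N$. For every choice of nonzero coefficients and real exponents, the largest possible number of strict local maximizers has order $T^{\lceil N/2\rceil}\max\{T,M\}^{\lfloor N/2\rfloor}$, with constants depending only on $N$ and $p$. The dependence on $p$ cannot be removed. For a single product with $T\ge2$ whose smallest absolute exponent occurs only once, the largest number of nondegenerate interior stationary points is exactly $\binom{2T-2}{N}$, and $\binom{T-1}{N}$ of them can be local maximizers. Thus all the critical points allowed by the classical complex count can be real and feasible.

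**Keywords** Generalized linear fractional programming · Global optimization · Local optimal solutions · Hyperplane arrangements

**Mathematics Subject Classification** 90C26 · 90C32 · 52C35

## 1 Introduction

We consider the generalized linear fractional programming (GLFP) problem

$$
(\mathrm{GLFP}):\quad \max\ g(x)=\sum_{j=1}^p\alpha_j\prod_{t=1}^{T_j}\left(\frac{u_{jt}(x)}{v_{jt}(x)}\right)^{\gamma_{jt}}\quad\text{s.t. }x\in D,
$$

where $D\subset\mathbb R^N$ is an $N$-dimensional polytope with at most $M$ facets, the affine functions $u_{jt},v_{jt}$ are positive on $D$, and $\alpha_j,\gamma_{jt}$ are nonzero real numbers. We put $T=T_1+\dots+T_p$, denote the $j$th product by $m_j(x)$, and call $\sigma=(p,(T_j),(\alpha_j),(\gamma_{jt}))$ the *type* of the problem.

Jiao and Shang [1] solve this problem by branch-and-bound with a two-level linear relaxation, and Nguyen and Tuy [2] treat related problems by monotonic optimization. Such methods are motivated by the existence of local optimal solutions that are not global. These occur already for sums of linear ratios [3], and the product of two affine functions is NP-hard to minimize over a polyhedron [4]. It is natural to ask how many local optimal solutions there can be, and whether arbitrary real exponents produce more of them. To our knowledge, this question has not been studied for GLFP problem.

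The closest results come from other fields. When $p=1$, the objective is a product of powers of affine functions. Varchenko [5] and Orlik and Terao [6] counted its complex critical points; for $2T$ generic hyperplanes in projective $N$-space, the count is $\binom{2T-2}{N}$. If all affine factors have positive exponents, the critical points are real, but they lie in different regions of the arrangement [5], so at most one is feasible. Ratios force exponents of both signs, and these results do not say how many critical points can then lie in one region. When $p\ge2$, Khovanskii's theory [7] gives a bound independent of the exponents, but its direct application yields a power of $T$ that grows with $p$. When $N=1$, bounds are given in Refs. [8,9], and the bound in [9] is linear in $T$ for fixed $p$.

This paper gives three answers.

1. For every type, if $T\ge N$ and $M\ge2N$, the largest number of strict local maximizers has order $T^{\lceil N/2\rceil}\max\{T,M\}^{\lfloor N/2\rfloor}$ for fixed $N$ and $p$. For a single product and for a sum of linear ratios, we determine it within a factor $2^{O(N)}$ (Theorem 6).
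2. For a single product with $T\ge2$ whose smallest absolute exponent occurs only once, all $\binom{2T-2}{N}$ critical points can lie inside the feasible region (Theorem 3). Some condition on the exponents is necessary (Example 2).
3. For unbounded $p$, the number of strict local maximizers can be superlinear in $T$ even when $N=1$ (Theorem 7).

The upper bounds adapt arguments of Varchenko [10] and Khovanskii [7]. The main contribution is the construction of matching instances. It uses the passage from the roots of a polynomial to its coefficients, a device known from Veronese arrangements [11] and from Gepner's potentials [12].

Section 2 bounds the number of stationary points. Section 3 constructs the extremal instances and proves the three results. Section 4 gives examples, and Sect. 5 concludes.

## 2 Upper Bounds for Stationary Points

The restriction of $g$ to a face of $D$ has the same type as $g$. We therefore work in $\mathbb R^k$, on the open convex set where all numerators and denominators are positive. A stationary point is *nondegenerate* if its Hessian is nonsingular.

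**A single product.** Let $p=1$ and drop the index $j$. After interchanging some numerators and denominators, we may assume that all $\gamma_t>0$ and that $g$ is a function with positive derivative of

$$
F(x)=\sum_{t=1}^T\gamma_t\ln\frac{u_t(x)}{v_t(x)}=\sum_{s=1}^{2T}\rho_s\ln\ell_s(x). \tag{1}
$$

Here the $\ell_s$ are the numerators and denominators, and the weights $\rho_s$ are the numbers $\pm\gamma_t$. The functions $g$ and $F$ have the same stationary points, with Hessians of the same inertia.

The following bound is essentially known. We give a short form of the orthogonality argument of [10].

**Theorem 1** *If $p=1$, then $g$ has at most $\binom{2T-2}{k}$ nondegenerate stationary points.*

**Proof** Equip $\mathbb R^{2T}$ with the form $\langle a,b\rangle=\sum_s\rho_sa_sb_s$. The all-ones vector satisfies $\langle\mathbf 1,\mathbf 1\rangle=0$, so the form descends to $V=\mathbf 1^\perp/\mathbb R\mathbf 1$, which has dimension $2T-2$. At a stationary point $x$, the formula

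$$
A_xh=\left(\frac{\nabla\ell_s^\top h}{\ell_s(x)}\right)_{s=1}^{2T}
$$

defines a linear map $A_x:\mathbb R^k\to V$, and $\langle A_xh,A_xh'\rangle=-h^\top\nabla^2F(x)h'$. If $y\ne x$ is also stationary, then for every $h$,

$$
\langle A_x(y-x),A_yh\rangle=\sum_s\rho_s\left(\frac1{\ell_s(x)}-\frac1{\ell_s(y)}\right)\nabla\ell_s^\top h=0. \tag{2}
$$

Let $\omega_x=A_xe_1\wedge\dots\wedge A_xe_k$, where $e_1,\dots,e_k$ is the standard basis. The induced form on $\bigwedge^kV$ gives $\langle\omega_x,\omega_y\rangle=\det(\langle A_xe_i,A_ye_l\rangle)_{i,l}$. By (2), this vanishes for $x\ne y$. For $x=y$, it equals $\det(-\nabla^2F(x))$. Hence the vectors $\omega_x$ of nondegenerate stationary points are linearly independent in a space of dimension $\binom{2T-2}{k}$. ∎

**A sum of products.** We follow Khovanskii's induction [7], keeping the degree in $x$ separate from the other degrees.

**Theorem 2** *The function $g$ has at most $C(k,p)T^k$ nondegenerate stationary points, where $C(k,p)$ depends only on $k$ and $p$.*

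**Proof** It suffices to work in the intersection $\Omega$ of the positivity region with an arbitrary ball $\|x\|<R$. The polynomial

$$
\Pi(x)=(R^2-\|x\|^2)\prod_{j,t}u_{jt}(x)v_{jt}(x)
$$

has degree at most $4T$, is positive on $\Omega$ and vanishes on its boundary. Moreover, $\Pi\,\partial m_j/\partial x_i$ is $m_j$ times a polynomial of degree at most $4T$.

Define a $(q,r,d)$-system to consist of $k+q$ equations

$$
P_i(x,w,m_1(x),\dots,m_r(x))=0,\qquad (x,w)\in\Omega\times\mathbb R^q,
$$

where each polynomial $P_i$ has degree at most $dT$ in $x$ and at most $d$ in the other arguments. We claim that such a system has at most $C(k,q,r,d)T^k$ solutions with nonsingular Jacobian. This proves the theorem, because $\Pi\nabla g=0$ is a $(0,p,4)$-system.

We use induction on $r$. For $r=0$, the two-homogeneous Bézout theorem [13] bounds the number of isolated solutions by $\binom{k+q}{k}(dT)^kd^q$.

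Let $r\ge1$, and let $S$ be a finite set of nonsingular solutions. Replace $m_r$ by a new variable $w'$ to obtain a map $\Phi:\Omega\times\mathbb R^{q+1}\to\mathbb R^{k+q}$, and put $H=m_r(x)-w'$. By Sard's theorem, we may subtract from $\Phi$ a small vector that is a regular value both of $\Phi$ and of its restriction to $\{H=0\}$. The points of $S$ persist under this change. Now $\Gamma=\Phi^{-1}(0)$ is a smooth curve on which all zeros of $H$ are simple.

Form $\Pi^k\det D(\Phi,H)$ and replace $m_r$ in it by $w'$. The result $J$ is a polynomial in $x,w,w',m_1,\dots,m_{r-1}$. Its two degrees are at most $d'T$ and $d'$, where $d'=(k+q+1)(d+4)$.

The determinant $\det D(\Phi,H)$ is the derivative of $H$ along a nowhere vanishing tangent field of $\Gamma$. Therefore $J$ has opposite signs at consecutive zeros of $H$. If $b$ noncompact components of $\Gamma$ meet $S$, there are at least $|S|-b$ disjoint open arcs between consecutive zeros. For a small regular value $\varepsilon$ of $J|_\Gamma$, the system

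$$
\Phi=0,\qquad J=\varepsilon \tag{3}
$$

thus has at least $|S|-b$ nonsingular solutions.

Next, put $\psi=\Pi/(1+\|w\|^2+w'^2)$. Each set $\{\psi\ge c\}$ with $c>0$ is compact in $\Omega\times\mathbb R^{q+1}$, so $\psi$ has infimum zero on every noncompact component of $\Gamma$. For a small positive regular value $\varepsilon'$ of $\psi|_\Gamma$, the system

$$
\Phi=0,\qquad \Pi=\varepsilon'(1+\|w\|^2+w'^2) \tag{4}
$$

has at least $b$ nonsingular solutions.

Both (3) and (4) are $(q+1,r-1,d')$-systems. Hence $|S|\le2C(k,q+1,r-1,d')T^k$, which completes the induction. ∎

## 3 Extremal Instances and Their Local Optimal Solutions

We first show that Theorem 1 is sharp. We then include the boundary of $D$, and finally let $p$ grow.

### 3.1 Stationary points of a single product

**Theorem 3** *Let $p=1$, $T\ge2$ and $1\le N\le2T-2$. Suppose that the smallest of $|\gamma_1|,\dots,|\gamma_T|$ occurs only once. Then there is an instance of this type with $D=[0,1]^N$ that has $\binom{2T-2}{N}$ nondegenerate stationary points in the interior of $D$. For each $i$, exactly*

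$$
\binom{T-1}{i}\binom{T-1}{N-i}
$$

*of them have a Hessian with $i$ positive eigenvalues. In particular, $\binom{T-1}{N}$ of them are strict local maximizers.*

**Proof** We use the form (1), ordered so that $0<\gamma_1<\gamma_2\le\dots\le\gamma_T$. Put

$$
\rho_t=(-1)^{t-1}\gamma_t,\qquad \rho_{2T+1-t}=-\rho_t,\qquad t=1,\dots,T,
$$

and $S_k=\rho_1+\dots+\rho_k$. For $k\le T$, we have

$$
S_k=\begin{cases}\gamma_1+(\gamma_3-\gamma_2)+\dots+(\gamma_k-\gamma_{k-1})>0,&k\text{ odd},\\ -(\gamma_2-\gamma_1)-\dots-(\gamma_k-\gamma_{k-1})<0,&k\text{ even}.\end{cases}
$$

Since $S_{2T-k}=S_k$, the numbers $S_1,\dots,S_{2T-1}$ alternate strictly in sign.

Consider the univariate function

$$
f(z)=\sum_{s=1}^{2T}\rho_s\ln(z+R^s),\qquad z>0.
$$

At $z=R^{k+1/2}$, the value $zf'(z)$ tends to $S_k$ as $R\to\infty$. Fix $R$ so large that these values alternate in sign. Then $f'$ has $2T-2$ positive zeros $\zeta_1<\dots<\zeta_{2T-2}$. Because $\sum_s\rho_s=0$, the numerator of $f'$ has degree at most $2T-2$. These are therefore all its zeros, and they are simple. Consequently $f''(\zeta_k)$ is negative for odd $k$ and positive for even $k$.

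Now define

$$
\ell_s(x)=R^{sN}+R^{s(N-1)}x_1+\dots+R^sx_{N-1}+x_N.
$$

These affine functions are positive for $x\ge0$. Pairing $s$ with $2T+1-s$ shows that $F=\sum_s\rho_s\ln\ell_s$ has the form (1).

Let $E(z)$ be the vector of elementary symmetric polynomials of $z=(z_1,\dots,z_N)$. Since $\ell_s(E(z))=\prod_i(R^s+z_i)$, we obtain

$$
F(E(z))=f(z_1)+\dots+f(z_N)\qquad\text{for } z>0. \tag{5}
$$

The Jacobian determinant of $E$ is, up to sign, the Vandermonde determinant. Thus $E$ is a local diffeomorphism wherever the $z_i$ are distinct.

By (5), each choice $k_1<\dots<k_N$ gives a stationary point $E(\zeta_{k_1},\dots,\zeta_{k_N})$ whose Hessian is congruent to

$$
\operatorname{diag}\bigl(f''(\zeta_{k_1}),\dots,f''(\zeta_{k_N})\bigr).
$$

Different choices give different points. Counting the choices with $i$ even indices gives the stated numbers. All these points lie in the interior of some cube $[0,K]^N$, which we rescale to $[0,1]^N$. ∎

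**Remark 1** For $T\ge3$ and $N=\lfloor(T-1)/2\rfloor$, Theorem 3 gives $\Omega(2^T/\sqrt T)$ strict local maximizers at which no constraint is active.

### 3.2 Reduction to sums of linear ratios

Call an instance *regular* if, on the relative interior of each face of positive dimension, all stationary points of the restricted objective are nondegenerate. By Theorem 2, a regular instance has finitely many local maximizers. All of them are strict, because a nonstrict local maximizer is a limit of other local maximizers.

Let $\mathcal R_T(D)$ be the set of uniform limits on $D$ of functions

$$
b+\sum_{t=1}^T\frac{n_t(x)}{v_t(x)}, \tag{6}
$$

where $b\in\mathbb R$, the functions $n_t,v_t$ are affine, and $v_t>0$ on $D$.

**Theorem 4** *Fix a type $\sigma$ with $T$ ratios. Let $G$ be an objective of type $\sigma$ on $D$ or a member of $\mathcal R_T(D)$. If $G$ has at least $K$ strict local maximizers on $D$, then so does some regular instance of type $\sigma$ on $D$.*

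**Proof** First, regular instances are dense among instances of type $\sigma$. Fix a point $x$ in the relative interior of a face, and vary $u_{11}$ in the direction of an affine function $w$ with $w(x)=0$. The derivative of $\nabla g(x)$ in this direction is

$$
\frac{\alpha_1\gamma_{11}m_1(x)}{u_{11}(x)}\nabla w,
$$

which can be any vector. By the parametric transversality theorem [14], zero is a regular value of the gradient along the face for almost every admissible $u_{11}$. There are finitely many faces, so density follows.

Second, take a function (6), index its ratios by the pairs $(j,t)$, and set

$$
u_{jt}=v_{jt}+\frac{\varepsilon}{\alpha_j\gamma_{jt}}n_{jt}.
$$

For small $\varepsilon>0$, this defines an instance of type $\sigma$, and uniformly on $D$,

$$
g=\sum_j\alpha_j+\varepsilon\sum_{j,t}\frac{n_{jt}}{v_{jt}}+O(\varepsilon^2).
$$

In both cases of the theorem, $G$ is therefore a uniform limit of functions $ag+b$ with $a>0$ and $g$ regular of type $\sigma$.

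Choose disjoint closed balls around $K$ strict local maximizers of $G$, so that each center is the unique maximizer of $G$ on the part of its ball in $D$. Any continuous function sufficiently close to $G$ attains its maximum on this part away from the bounding sphere. It thus has a local maximizer in each ball. ∎

The next construction uses two polynomials that belong to $\mathcal R_d$. For $1\le i\le d$, choose $w_1,\dots,w_d$ such that $\sum_tw_tt^k$ is one for $k=i$ and zero for the other $k\in\{1,\dots,d\}$. This is a nonsingular Vandermonde system. Expanding in geometric series gives

$$
\varepsilon^{-i}\sum_{t=1}^dw_t\left(\frac1{1-\varepsilon tz}-1\right)\longrightarrow z^i\qquad(\varepsilon\to0), \tag{7}
$$

uniformly on bounded subsets of $\mathbb C$. The denominators do not depend on $i$. Hence the Chebyshev polynomial of degree $d$ belongs to $\mathcal R_d([-1,1])$. It has $\lfloor d/2\rfloor+1$ strict local maximizers on this interval.

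In two variables $(\xi,\eta)$, let $z_1,z_2$ be the roots of $z^2-2\xi z+\eta$, and define the real polynomial

$$
G_d(\xi,\eta)=z_1^d+z_2^d.
$$

For real $c$, the function

$$
\frac1{1-cz_1}+\frac1{1-cz_2}=\frac{2-2c\xi}{1-2c\xi+c^2\eta}
$$

is a linear ratio, and its denominator is positive on any given polygon when $c$ is small. Adding (7) for $z_1$ and $z_2$ shows that $G_d\in\mathcal R_d(P)$ for every polygon $P$.

### 3.3 The number of local optimal solutions

The key step is that the numbers of constraints and ratios can multiply: the same $d$ ratios can create order $d$ local maximizers for every edge of a polygon with arbitrarily many edges.

**Theorem 5** *For all $q\ge3$ and $d\ge2$, there is a convex $q$-gon on which $G_d$ has at least $q\lfloor(d+2)/4\rfloor$ strict local maximizers.*

**Proof** Put $s=\lfloor(d+2)/4\rfloor$ and $\theta_0=(4s-3)\pi/(2d)$, so that $\theta_0<\pi/2$. Choose $R>1$ with $2\sqrt R/(1+R)<\cos\theta_0$, and let

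$$
P=\operatorname{conv}\{(R^j,R^{2j}):j=1,\dots,q\}.
$$

On $P$ we have $\xi>0$ and $\eta\ge\xi^2$. Thus $\theta=\arccos(\xi/\sqrt\eta)$ is continuous on $P$ and vanishes at the vertices. The roots are $\sqrt\eta\,e^{\pm i\theta}$, so

$$
G_d=2\eta^{d/2}\cos(d\theta). \tag{8}
$$

For $1\le j<q$, let $\xi_j=2R^{j+1}/(1+R)$, which lies between $R^j$ and $R^{j+1}$. The edge joining vertices $j$ and $j+1$ gives the valid inequality

$$
\eta\ge(R^j+R^{j+1})\xi-R^{2j+1}.
$$

Hence every point of $P$ with $\xi=\xi_j$ satisfies

$$
\eta\ge R^{2j+1},\qquad \cos\theta\le\frac{2\sqrt R}{1+R},\qquad \theta>\theta_0. \tag{9}
$$

Set $\xi_0=0$ and $\xi_q=\infty$. For $1\le j\le q$ and $0\le k<s$, define

$$
U_{jk}=\{(\xi,\eta)\in P:\ \xi_{j-1}<\xi<\xi_j,\ |d\theta-2\pi k|<\pi/2\}.
$$

These $qs$ sets are disjoint and relatively open in $P$. They are nonempty: along an edge from vertex $j$ to an adjacent line $\xi=\xi_{j-1}$ or $\xi=\xi_j$, the angle $\theta$ passes from zero to a value above $\theta_0$.

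On the closure of $U_{jk}$ we have $\theta\le\theta_0$, so by (9) this closure avoids the separating lines. By (8), $G_d$ is positive on $U_{jk}$ and zero on its relative boundary in $P$. Therefore each $U_{jk}$ contains a local maximizer with positive value.

It remains to prove strictness. The identity

$$
\xi\frac{\partial G_d}{\partial\xi}+2\eta\frac{\partial G_d}{\partial\eta}=d\,G_d
$$

excludes interior stationary points with positive value. The values $2R^{jd}$ at the vertices are distinct, so $G_d$ is a nonconstant polynomial on each edge. There are thus finitely many local maximizers with positive value, and all of them are strict. ∎

Let $L_\sigma(N,M)$ be the supremum of the number of strict local maximizers over all instances of type $\sigma$ with $N$ variables and at most $M$ facets. Put

$$
B=\left(\frac TN\right)^{\lceil N/2\rceil}\left(\frac{\max\{T,M\}}N\right)^{\lfloor N/2\rfloor}.
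$$

**Theorem 6** *Let $T\ge N$ and $M\ge2N$. For every type $\sigma$ with $p$ products and $T$ ratios,*

$$
2^{-N}B\le L_\sigma(N,M)\le C'(N,p)\,B,
$$

*where $C'(N,p)$ depends only on $N$ and $p$. If $p=1$, or if all $T_j$ and $\gamma_{jt}$ equal one, then $C'(N,p)$ can be replaced by $81^N$.*

**Proof** Write $\tau=T/N\ge1$, $\mu=M/N\ge2$ and $\nu=\lfloor N/2\rfloor$, so that $B=\tau^{N-\nu}\max\{\tau,\mu\}^\nu$.

*Lower bound.* Let $d=\lfloor\tau\rfloor$. We use two kinds of blocks.

- An interval carries the Chebyshev polynomial of degree $d$. It uses two facets and $d$ ratios, and has at least $(d+1)/2\ge\tau/2$ strict local maximizers.
- A polygon from Theorem 5 with $q=2\lfloor\mu\rfloor\ge\mu$ edges carries $G_{2d}$. It uses $2d$ ratios and has at least $qd/2\ge\mu\tau/4$ strict local maximizers.

If $\tau\ge\mu$, take $N$ intervals. Otherwise, take $\nu$ polygons and $N-2\nu$ intervals. Let $D$ be their Cartesian product, and let $G$ be the sum of their functions.

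Then $D$ has at most $N\lfloor\mu\rfloor\le M$ facets, and $G\in\mathcal R_{Nd}(D)\subseteq\mathcal R_T(D)$. Choosing a strict local maximizer in each block gives one for $G$. Their number is at least $(\tau/2)^N$ in the first case and $(\mu\tau/4)^\nu(\tau/2)^{N-2\nu}$ in the second. In each case this equals $2^{-N}B$, and Theorem 4 transfers the count to type $\sigma$.

*Upper bound.* By Theorem 4, it suffices to consider regular instances. Let $f_k$ be the number of $k$-faces of $D$. Each $k$-face is determined by $N-k$ facets, so $f_k\le\binom M{N-k}$.

By McMullen's upper bound theorem [15], $f_k$ is also at most the corresponding number for the dual cyclic polytope with the same number of facets. That polytope is simple and has at most $2\binom M\nu$ vertices, so $f_k\le2\binom Nk\binom M\nu$.

Since $\binom Mi\le\mu^i(1+1/\mu)^M\le e^N\mu^i$, these two estimates give

$$
\sum_{k=0}^Nf_k\tau^k\le2e^N\sum_{k=0}^N\binom Nk\mu^{\min\{N-k,\nu\}}\tau^k\le2(2e)^NB. \tag{10}
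$$

Every local maximizer is a vertex or a nondegenerate stationary point on the relative interior of a face. Theorem 2 and (10) now give the general upper bound.

For $p=1$, Theorem 1 allows at most $\binom{2T-2}{k}\le\tau^k(1+1/\tau)^{2T}\le e^{2N}\tau^k$ such points per $k$-face. By (10),

$$
L_\sigma(N,M)\le2(2e^3)^NB\le81^NB.
$$

Finally, a sum of $T$ linear ratios belongs to $\mathcal R_T(D)$. By Theorem 4, it cannot have more strict local maximizers than the bound for a single product allows. ∎

### 3.4 Dependence on the number of products

For $N=1$ we have $B=T$. The following result shows that the constant in Theorem 6 cannot be independent of $p$. Let $\beta(p)$ denote the inverse Ackermann function, which tends to infinity.

**Theorem 7** *For arbitrarily large $p$, there are instances on an interval with $\alpha_j=\pm1$, $T_j\le3$ and real exponents that have $\Omega(p\beta(p))$ strict local maximizers.*

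**Proof** Wiernik and Sharir [16] construct $p$ nonvertical segments in the plane whose upper envelope changes from one segment to another $\Omega(p\beta(p))$ times. We can therefore choose abscissas $t_1<\dots<t_K$, with $K=\Omega(p\beta(p))$, such that a unique segment $j(i)$ is highest at $t_i$ and $j(i)\ne j(i+1)$. We choose them different from all endpoint abscissas, and translate the segments to positive height.

Join both ends of segment $j$ to height zero by steep linear pieces, and extend by zero to obtain a continuous function $\varphi_j$. If these pieces are steep enough, then

$$
\varphi_{j(i)}(t_i)>\varphi_j(t_i)\qquad\text{for all }j\ne j(i). \tag{11}
$$

For each of the at most three intervals $[a,b]$ on which $\varphi_j$ has a nonzero slope $\gamma$, include in $m_j$ the factor

$$
\left(\frac{R^{b-a}(x+R^a)}{x+R^b}\right)^{\gamma}.
$$

At $x=R^t$, its logarithm to base $R$ tends to $\gamma\min\{\max\{t-a,0\},b-a\}$ as $R\to\infty$. Hence $m_j(R^t)=R^{\varphi_j(t)+o(1)}$. By (11), for large $R$ the value $g(R^{t_i})$ has the sign of $\alpha_{j(i)}$.

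For independent uniform signs $\alpha_j$, the sequence $\alpha_{j(1)},\dots,\alpha_{j(K)}$ has $(K-1)/2$ sign changes on average. Some choice therefore gives at least $(K-1)/4$ components of $\{g>0\}$ in $D=[R^{t_1},R^{t_K}]$. Each contains a local maximizer, which is strict because $g$ is analytic and nonconstant. ∎

## 4 Numerical Examples

The following examples can be checked by hand.

**Example 1** On the triangle $3|x_1|-8\le x_2\le3$, consider

$$
g(x)=\left(\frac{9-3x_1+x_2}{9+3x_1+x_2}\right)^{0.25}\left(\frac{16+4x_1+x_2}{16-4x_1+x_2}\right)^{1.5}\left(\frac{25-5x_1+x_2}{25+5x_1+x_2}\right)^{1.47}.
$$

All six affine functions are positive there. For $x=(z_1+z_2,z_1z_2)$ with $|z_1|,|z_2|<3$, we have $\ln g=f(z_1)+f(z_2)$, where

$$
f'(z)=\frac{4.2\,(z^2-1)(z^2-4)}{(z^2-9)(z^2-16)(z^2-25)}.
$$

Table 1 lists the resulting $\binom42=6$ interior stationary points, which is the largest number allowed by Theorem 1.

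**Table 1** Stationary points of Example 1

| $\{z_1,z_2\}$ | $(x_1,x_2)$ | Classification |
|---|---|---|
| $\{-1,2\}$ | $(1,-2)$ | local maximizer |
| $\{-2,1\}$ | $(-1,-2)$ | local minimizer |
| $\{1,2\}$ | $(3,2)$ | saddle point |
| $\{-2,-1\}$ | $(-3,2)$ | saddle point |
| $\{-1,1\}$ | $(0,-1)$ | saddle point |
| $\{-2,2\}$ | $(0,-4)$ | saddle point |

**Example 2** The hypothesis on the exponents in Theorem 3 cannot simply be dropped. Let $N=1$, $T\ge2$ and all $\gamma_t=1$. A fractional linear change of variable places $D$ on the positive axis and gives

$$
F'(z)=\sum_{s=1}^{2T}\frac{\rho_s}{z+c_s},\qquad \rho_s=\pm1,\quad \sum_s\rho_s=0,\quad 0<c_1\le\dots\le c_{2T}.
$$

Suppose that $F'$ has $2T-2$ simple positive zeros. By a degree count, the $c_s$ are distinct and the numerator of $F'$ has no negative zero. Hence the residues $\rho_s$ alternate in sign. Pairing consecutive terms then shows that $F'$ has no positive zero, a contradiction. Thus unequal exponents can produce strictly more stationary points than equal ones.

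## 5 Concluding Remarks

For fixed numbers of variables and products, with $T\ge N$ and $M\ge2N$, we have determined the order of the largest number of strict local optimal solutions of GLFP problem. This order is the same for all nonzero coefficients and exponents. For a single product whose smallest absolute exponent occurs only once, we have also determined the exact maximum number of nondegenerate interior stationary points.

We have not determined the exact maximum number of local maximizers, nor treated their number on general polytopes when $T<N$. The growth of the best constant in $p$ also remains open: Theorems 6 and 7 show only that it is finite for each $p$ and, already for $N=1$, unbounded.
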